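# Posterior Sampling for Large Scale Reinforcement Learning in Unstable Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-episodic reinforcement learning when states and losses are unbounded and the policy of a wrong model can destabilize the true one. Our algorithm, guarded PSRL (G-PSRL), follows a posterior sample until a deadline passes or the state outgrows a ceiling. We analyze it for families with $d$ Lipschitz parameters in which each model is stable under its own policy. For every prior, the state stays logarithmic in $T$. The Bayes regret is $\widetilde O(d\sqrt T)$ for affine families, $\widetilde O(\sqrt T)$ for analytic families, and $\widetilde O(T^{(d+1)/(d+2)})$ in general. We need no bounded span, common stabilizing policy, persistent excitation or posterior concentration. An optimistic variant has the same expected regret on every fixed model, and lower bounds show that the rates are optimal. Finally, we prove that the theory covers all uniformly stabilizable Lipschitz nonlinear systems with Gaussian noise and quadratic loss, with regret measured against the optimal controller.

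## 1 Introduction

Posterior sampling for reinforcement learning (PSRL) draws a model from the posterior and acts for a while as if the draw were correct [Thompson, 1933; Strens, 2000; Osband et al., 2013]. When the state is reset after each episode, the method is well understood. Recent results give minimax leading rates [Goo and Hong, 2026] and allow unbounded states [Flynn et al., 2026]. Without resets, most analyses assume that the differential value function has bounded span, so that no mistake can cost more than a constant.

Theocharous et al. [2017] developed PSRL for large continuing problems, such as the control of machines and queues. Their algorithm, DS-PSRL, has $\widetilde O(\sqrt T)$ Bayes regret given a scalar Lipschitz parameter, a concentrating posterior and a bounded span. The span is typically infinite in the motivating examples, including their linear quadratic (LQ) experiment. In such problems a wrong policy can make the state grow exponentially, and even switching between good policies can cause instability. We now review how earlier work handles this difficulty.

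Bayesian analyses have assumed it away. Abbasi-Yadkori and Szepesvári [2015] fall back on a given stabilizing controller, and their argument has a gap [Osband and Van Roy, 2016]. For LQ control, Ouyang et al. [2017b] and Gagrani et al. [2021] require the controller of *every* model in the prior to stabilize *every other* model. Gagrani et al. suggest, on numerical evidence, that this may be unnecessary. Adler and Subramanian [2023] make the corresponding assumption for countable state spaces.

For linear systems, Lale et al. [2022] and Kargin et al. [2022] obtain $\widetilde O(\sqrt T)$ regret under stabilizability alone. They inject exploratory noise to identify the system, and their bounds hold with high probability. Such bounds do not control the expected regret, because the loss on the exceptional event can be exponential in $T$.

For nonlinear systems, Kakade et al. [2020] use resets, and Sukhija et al. [2024] search among policies assumed to satisfy a drift condition. Li [2026] avoids excitation assumptions in self-tuning tracking problems. The closest work is that of Muehlebach et al. [2025], who combine posterior sampling with injected noise on a single trajectory. Their $\sqrt T$ bound assumes persistent excitation and a smooth cost-to-go function.

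We show that posterior sampling stabilizes the system by itself once we add one rule: draw a new sample whenever the state becomes too large. We then obtain the regret of a bounded problem, plus a lower-order price for stabilization. To our knowledge, these are the first regret bounds for general nonlinear optimal control that need no resets, no excitation condition, and no policy known to stabilize the true system.

The main observation is that large growth of the state is exponentially unlikely under the sampled model, so it refutes a whole neighborhood of that model. Only a bounded number of such refutations can occur, however long the horizon.

Several ingredients are borrowed:

- Discarding a controller when the state grows goes back to Fu and Barmish [1986].
- Abbasi-Yadkori and Szepesvári [2011] bound the state in LQ control by counting badly predicted steps, and use the determinant inequality (4) below.
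- Our treatment of interrupted episodes follows Ouyang et al. [2017a].
- We use eluder dimensions and confidence sets as in Russo and Van Roy [2013], likelihood concentration as in Zhang [2006], and Hellinger comparisons of trajectories as in Foster et al. [2021].

Sections 2–4 give the setting, the algorithm and the analysis. Section 5 gives lower bounds, and Section 6 treats nonlinear control.

## 2 Problem Formulation

An MDP has standard Borel state and action spaces $\mathcal X$ and $\mathcal A$, a known loss $\ell\ge0$, and a transition kernel $P_{\theta_*}(\cdot\mid z)$, where $z=(x,a)$. The parameter $\theta_*$ is drawn from an arbitrary prior $\mu_1$ on a Borel subset $\Theta$ of the unit ball of $\mathbb R^d$. A known function $s:\mathcal X\to[0,\infty)$ measures the *size* of a state. All maps are jointly measurable.

Given $\theta$, a planner returns a stationary policy $\pi_\theta$. Its average loss $J(\theta)\ge0$ and differential value function $h_\theta$ satisfy

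$$J(\theta)+h_\theta(x)=\ell(x,\pi_\theta(x))+\int h_\theta(y)\,P_\theta(dy\mid x,\pi_\theta(x)).\tag{1}$$

The learner follows one trajectory from a fixed state $x_1$. Its Bayes regret is

$$R_T=\mathbb E\sum_{t=1}^T\big(\ell(x_t,a_t)-J(\theta_*)\big).\tag{2}$$

For an optimal planner this is the usual regret, but the analysis applies to any planner. We write $\mathcal Z=\{(x,\pi_\theta(x)):x\in\mathcal X,\theta\in\Theta\}$ for the pairs that can be played.

Given the history, a fresh posterior sample and $\theta_*$ have the same law. We use this standard fact in the following form.

**Lemma 1 (Posterior Sampling [Osband et al., 2013]).** *Let $\mathcal H_t$ be the history up to $x_t$. Suppose that $\mathcal H_t$ determines the event $E$ that a posterior sample $\tilde\theta$ is drawn at time $t$. Then $\mathbb E[\mathbf 1_E\,g(\mathcal H_t,\tilde\theta)]=\mathbb E[\mathbf 1_E\,g(\mathcal H_t,\theta_*)]$ for every bounded $g$.*

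## 3 The Proposed Algorithm: Guarded PSRL

```
Inputs: prior μ₁, radius λ, episode length L, constants κ, τ, α.
for t = 1, ..., T do
    if t = 1 or t = deadline or s(x_t) > ceiling then
        Draw θ from the posterior μ_t.
        ceiling ← 2κ · max{s(x_t), λ}
        if s(x_t) ≤ λ then deadline ← t + L            (regular episode)
        else deadline ← t + ⌈τ(1 + s(x_t))^α⌉          (recovery episode)
    Play a_t = π_θ(x_t), observe x_{t+1}, and form μ_{t+1} by Bayes' rule.
```
*Figure 1: The G-PSRL algorithm.*

The algorithm uses the exact posterior and adds no exploratory noise. Its switching rule reads only the clock and the size of the state.

The assumptions involve constants $C,K,\tau,p\ge1$, $\kappa\ge2$ and $\alpha\in[0,1]$. They hold for all $\theta,\theta'\in\Theta$ and $z=(x,a)\in\mathcal Z$. We use the Rényi divergences $D_{1/2}(P\|Q)=-2\log\int\sqrt{dP\,dQ}$ and $D_2(P\|Q)=\log\int (dP/dQ)^2dQ$, which satisfy $D_{1/2}\le \mathrm{KL}\le D_2$.

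**Assumption A1 (Lipschitz Dynamics).** There is a map $F_\theta(z)$ into a Euclidean space such that $\rho_z(\theta,\theta')=\|F_\theta(z)-F_{\theta'}(z)\|$ satisfies

$$\rho_z^2\le D_{1/2}\le D_2\le C\rho_z^2,\qquad \rho_z^2\le K(1+s(x))^{1-\alpha}\|\theta-\theta'\|^2 .$$

The divergences are between $P_\theta(\cdot\mid z)$ and $P_{\theta'}(\cdot\mid z)$.

For additive Gaussian noise, $F$ is a multiple of the mean next state. Since $\rho_z$ may vanish for $\theta\neq\theta'$, the parameter need not be identifiable.

**Assumption A2 (Self-Stability).** When $\pi_\theta$ is run in its own model $P_\theta$ from $x_0=x$,

$$\mathbb E\,e^{s(x_t)}\le Ke^{\kappa s(x)}\ \text{ for all }t,\qquad \mathbb E\,e^{s(x_t)}\le Ke^{s(x)/4}\ \text{ for }t\ge\tau(1+s(x))^\alpha .$$

**Assumption A3 (Growth).** We have $\int e^{s(y)}P_\theta(dy\mid z)\le Ke^{\kappa s(x)}$. Both $\ell(z)$ and $|h_\theta(x)|$ are at most $K(1+s(x))^p$, and both $J(\theta)$ and $s(x_1)$ are at most $K$.

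A wrong policy may thus multiply the size by $\kappa$ at every step. The exponent $\alpha$ links A1 and A2: a system that needs about $s^\alpha$ steps to recover may reveal about $s^{1-\alpha}$ units of information per step. The systems of Section 6 have $\alpha=0$, and the queue of Section 5 has $\alpha=1$. Problems with bounded loss and span satisfy A2 and A3 with $s\equiv0$.

We single out two kinds of families.

- The family is **affine** if $F_\theta(z)=F^0(z)+\Phi(z)\theta$, with squared operator norm $\|\Phi(z)\|^2\le K(1+s(x))^{1-\alpha}$.
- The family is **analytic** if the following holds for each $z$, with $b=K(1+s(x))^p$. On the complex ball of radius $1/b$ around any point of $\Theta$, the map $\theta\mapsto F_\theta(z)$ has a holomorphic extension bounded by $b$.

Until Section 6, $c$ denotes constants that depend only on $p$. Set

$$\bar T=10CKd\kappa\tau T,\qquad \lambda=8\log\bar T,\qquad \varepsilon=\frac1{10\sqrt{CK\kappa\tau}} .$$

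Let $m=2d$ for affine families, and $m=\lceil(5/\varepsilon)^d\rceil$ otherwise. For a large constant $c_0=c_0(p)$, let

$$r=c_0\,m\,d^2\varepsilon^{-4}\kappa^{4m+2}\lambda=O(\log T).$$

**Theorem 1 (Stability).** *Assume A1–A3 and $L\ge\tau(1+\lambda)$. For every prior and every $v\ge1$, G-PSRL satisfies*

$$\mathbb P\Big(\max_{t\le T}s(x_t)>vr\Big)\le v^{-(p+3)}\,\bar T^{-3}.$$

The leading term of the regret involves values and losses only on the much smaller region $s(x)\le2\kappa\lambda$. Choose $H,\bar\ell\in[1,K(1+2\kappa\lambda)^p]$ so that, for all $\theta$, $H$ bounds $|h_\theta|$ on this region, and $\bar\ell$ bounds both $J(\theta)$ and $\ell(x,\pi_\theta(x))$ there.

For a finite sequence $\mathcal B$ of pairs, called a block, write $\rho_{\mathcal B}^2=\sum_{z\in\mathcal B}\rho_z^2$. Let $d_E\ge1$ be an upper bound on

$$\sum_k\min\Big\{1,\ \frac{\rho^2_{\mathcal B_k}(\theta_k,\theta)}{1+\sum_{l<k}\rho^2_{\mathcal B_l}(\theta_k,\theta)}\Big\}\tag{3}$$

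over all $\theta,\theta_1,\theta_2,\ldots\in\Theta$ and all blocks containing in total at most $T$ pairs of $\mathcal Z$, each of size at most $\min\{r,T\}$. This is a block version of the generalized eluder dimension of Agarwal et al. [2023]. Put $\mathcal D=Cd\lambda\,d_E$.

**Theorem 2 (Regret).** *Assume A1–A3 and let $L=\lceil\sqrt{HT/(\bar\ell\mathcal D)}+\tau(1+\lambda)\rceil$. For every prior and every $T$, G-PSRL satisfies*

$$R_T\le c\sqrt{\mathcal D H\bar\ell\,T}+c\,\mathcal D\,\tau Kr^{p+1}.$$

**Corollary 1.** *Under A1–A3, the following bounds hold.*

1. *For affine families, $R_T\le c\,d\lambda\sqrt{CH\bar\ell\,T}+\kappa^{cd}(CKd\tau\lambda)^c$.*
2. *For analytic families, $R_T\le\sqrt T\,\mathrm{polylog}(T)$.*
3. *For every family, $R_T\le T^{(d+1)/(d+2)}\,\mathrm{polylog}(T)$.*

*In parts 2 and 3, the polylogarithmic factor depends on $d$ and on the constants in the assumptions.*

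The analysis also gives a guarantee that needs no prior.

**Theorem 3 (Fixed Model).** *Replace the posterior sample by a point of the confidence set $\mathcal C_t$ of Lemma 2 at which $J$ is within $1/T$ of its infimum over $\mathcal C_t$. Then Theorems 1 and 2 and Corollary 1 hold for every fixed $\theta_*\in\Theta$.*

## 4 Sketch of Analysis

This section derives Theorems 1–3 in full from five lemmas. The lemmas and Corollary 1 are proved in the appendices.

Episode $k$ starts at time $t_k\le T$, uses the sample $\tilde\theta_k$, and lasts $T_k$ steps. The last episode is cut off after step $T$. Let $s_k=s(x_{t_k})$ and $\bar s_k=\max\{s_k,\lambda\}$. Every state at which episode $k$ acts has size at most $2\kappa\bar s_k$. Write $\rho_k$ for $\rho_{\mathcal B}$ when $\mathcal B$ consists of the pairs played in the episode, and put

$$\Lambda_k=C\rho_k^2(\tilde\theta_k,\theta_*),\qquad Z_k=\sum_{t=t_k}^{t_k+T_k-1}\big(\ell(x_t,a_t)-J(\tilde\theta_k)\big).$$

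Episode $k$ **fails** if it is not the last episode and $s_{k+1}>\bar s_k/2$. In particular, an episode interrupted by the ceiling fails. Let $N$ be the number of failures.

The first lemma says that each sample agrees with the true model on the pairs already played. The *level* $j(t)$ is the least integer $j\ge0$ with $1+s(x_u)\le2^j$ for all $u\le t$. Let $q=p+3$.

**Lemma 2.** *There are sets $\mathcal C_t\subseteq\Theta$ determined by the history, and events $B_j$ with $\mathbb P(B_j)\le4T(2^j\bar T)^{-q}$, with the following property under either algorithm. Outside $B_j$, every episode with $j(t_k)=j$ has $\theta_*\in\mathcal C_{t_k}$ and*

$$\sum_{l<k}\rho_l^2(\tilde\theta_k,\theta_*)\le64qd\log(2^j\bar T).$$

Now condition on $\mathcal H_{t_k}$, $\tilde\theta_k$ and $\theta_*$. Let $\mathbb P_k$ be the law of episode $k$, including its terminal state. Let $\mathbb Q_k$ be the law it would have under $P_{\tilde\theta_k}$, with the same policy and stopping rule. Put $\Delta_k=\mathbb E_{\mathbb P_k}\min\{1,\Lambda_k\}$.

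**Lemma 3.** *For every event $E$, every $y\ge0$, and every function $Z$ of the episode with $|Z|\le b$,*

$$\mathbb P_k(E,\ \Lambda_k\le y)\le\sqrt{e^y\,\mathbb Q_k(E)},\qquad \mathbb E_{\mathbb P_k}Z\le\mathbb E_{\mathbb Q_k}Z+8\sqrt{\Delta_k\,\mathbb E_{\mathbb Q_k}Z^2}+16b\Delta_k .$$

Under $\mathbb Q_k$ the policy runs in its own model, so A2 applies.

**Lemma 4.** *We have $\mathbb Q_k(\text{episode }k\text{ fails})\le e^{-\bar s_k/8}$. For a regular episode, $\mathbb E_{\mathbb Q_k}Z_k\le cH$ and $\mathbb E_{\mathbb Q_k}Z_k^2\le cL\bar\ell H$.*

The next lemma is deterministic. It limits how often a sample that fits the past can be strongly refuted. Let $\zeta=\varepsilon^4/(100d)$.

**Lemma 5.** *For any $u>0$, fewer than $m$ recovery episodes $k$ satisfy all three conditions*

$$s_k\ge u,\qquad \Lambda_k>s_k/16,\qquad \sum_{l<k}\rho_l^2(\tilde\theta_k,\theta_*)\le\zeta u .$$

**Proof of Theorem 1.** Let $u=vc_0md^2\varepsilon^{-4}\lambda$, so that $vr=\kappa^{4m+2}u$ and $u\ge\max\{K,\lambda,v\}$. We exclude three events.

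1. Some $B_j$ with $2^j\ge u$ occurs. By Lemma 2, this has probability at most $8T(v\bar T)^{-q}$.
2. Some step has $s(x_{t+1})>\kappa s(x_t)+u$. By A3, this has probability at most $TKe^{-u}$.
3. Some episode with $s_k\ge u$ fails and has $\Lambda_k\le s_k/16$. By Lemmas 3 and 4, this has probability at most $Te^{-u/32}$.

Since $u\ge c_0v\lambda$, for large $c_0$ the total probability is at most $10T(v\bar T)^{-q}\le v^{-q}\bar T^{-3}$. Outside these events,

$$s_{k+1}\le2\kappa^2\bar s_k+u\le\kappa^4\max\{s_k,u\}.$$

Suppose some state has size above $vr$. Its episode then starts at a size above $\kappa^{4m}u$. For $i=1,\dots,m$, let $k_i+1$ be the first episode that starts at a size above $\kappa^{4i}u$. Since $s_1\le u$, the last display gives

$$\kappa^{4(i-1)}u<s_{k_i}\le\kappa^{4i}u<s_{k_i+1}.$$

The $k_i$ are therefore $m$ distinct failed recovery episodes, and each has $\Lambda_{k_i}>s_{k_i}/16$.

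All states up to time $t_{k_i}$ have size at most $vr$, so the level at that time satisfies $u\le2^j\le4vr$. By Lemma 2, for large $c_0$,

$$\sum_{l<k_i}\rho_l^2(\tilde\theta_{k_i},\theta_*)\le64qd\log(4vr\bar T)\le cd\big(m\lambda+\log(c_0v)\big)\le\frac{c_0v\,md\lambda}{100}=\zeta u .$$

This contradicts Lemma 5. ∎

With the state under control, we can bound the total discrepancy between the samples and the truth.

**Lemma 6.** *If $r\le T$, then $\mathbb E\sum_k\Delta_k\le c\mathcal D$ and $\mathbb EN\le c\mathcal D$.*

**Proof of Theorem 2.** Let $X=\max_{t\le T}s(x_t)$. Integrating Theorem 1 gives $\mathbb E[(1+X)^p;X>r]\le cr^p\bar T^{-3}$. If $T<r$, then $R_T\le TK\,\mathbb E(1+X)^p\le cKr^{p+1}$. We may therefore assume $r\le T$. Since $J\ge0$,

$$R_T\le\mathbb E[\text{loss in recovery episodes}]+\mathbb E\sum_{k\text{ regular}}Z_k+\mathbb E\sum_{k\text{ regular}}T_k\big(J(\tilde\theta_k)-J(\theta_*)\big).$$

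*First term.* Cut the sequence of episodes after each failure, which gives $N+1$ runs. Within a run, a regular episode is followed by a regular one, and a recovery episode by one that starts at no more than half its size. A recovery episode lasts at most $4\tau s_k$ steps. If $X\le r$, each run therefore has at most $8\tau r$ recovery steps, each with loss at most $K(2r)^p$. If $X>r$, the total loss is at most $TK(1+X)^p$. By Lemma 6, the first term is at most $c\mathcal D\tau Kr^{p+1}$.

*Second term.* In a regular episode $|Z_k|\le L\bar\ell$. Lemmas 3 and 4 give

$$\mathbb E_{\mathbb P_k}Z_k\le cH+c\sqrt{\Delta_kL\bar\ell H}+16L\bar\ell\Delta_k\le c(H+L\bar\ell\Delta_k).$$

A regular episode lasts $L$ steps unless it fails or is last, so there are at most $T/L+N+1$ of them. The second term is thus at most $c(HT/L+H\mathcal D+L\bar\ell\mathcal D)$.

*Third term.* The planned length $n_k=\min\{L,T+1-t_k\}$ is known before $\tilde\theta_k$ is drawn. By Lemma 1, the term vanishes when $T_k$ is replaced by $n_k$. The two lengths differ only for failed episodes, so the term is at most $L\bar\ell\,\mathbb EN\le cL\bar\ell\mathcal D$.

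Adding the three bounds, substituting $L$, and using $\lambda\le r$ and $H,\bar\ell\le K(2r)^p$ proves the theorem. ∎

**Proof of Theorem 3.** Apart from Lemma 2, which covers both algorithms, only the third term above used posterior sampling. Outside $\bigcup_jB_j$ we now have $J(\tilde\theta_k)\le J(\theta_*)+1/T$. That term is therefore at most $1+TK\sum_j\mathbb P(B_j)\le2$. ∎

## 5 Lower Bounds

Each term in the affine bound is needed, and so is a change to the DS-PSRL schedule. All priors in this section are uniform, and $x_1=0$. Both propositions are proved in Appendix G.

### 5.1 The Leading Term

Consider a queue with length $x\in\{0,1,\dots\}$ and loss $x$. At most one event occurs per step. A job arrives with probability $1/8$, and if $x>0$ a job leaves with probability $1/8+2\nu+\langle\theta,a\rangle$. Here $0<\nu\le1/400$, $a\in\{\pm1\}^d$, $\theta\in\{\pm\delta\}^d$ and $\delta=1/(18\sqrt T)$.

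**Proposition 1.** *For all $T$ large enough in terms of $d$ and $\nu$, this family is affine and satisfies A1–A3 with $C=40$ and $H\bar\ell=O(\lambda^3\nu^{-4})$. Every learner has $R_T=\Omega(d\sqrt T/\nu^2)$.*

The term $d\sqrt{H\bar\ell T}$ is thus tight up to logarithms, jointly in the dimension, the horizon and the stability margin $\nu$.

The exponent in Corollary 1(3) is also optimal, by the usual Lipschitz bandit construction [Kleinberg, 2004]. Let $\mathcal A=\Theta$ be an $\eta$-separated set of $n\ge\eta^{-d}$ points, and let the state record the last Bernoulli loss. Its mean is $1/2-\eta$ if $a=\theta$, and $1/2$ otherwise. Assumptions A1–A3 hold with $s\equiv0$. On this problem every learner has regret $\Omega(\eta T)$ when $\eta$ and $\eta^2T/n$ are below a small absolute constant [Auer et al., 2002]. Take $\eta$ to be a small multiple of $T^{-1/(d+2)}$.

### 5.2 The Price of Stabilization

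Let $\mathcal A=\Theta$ be a $1/2$-separated set with at least two points. Consider the scalar system

$$x_{t+1}=g\,x_t\mathbf 1\{a_t\ne\theta\}+w_t,\qquad g^2=3\kappa/4,\qquad w_t\sim\mathcal N(0,1),\qquad\ell=x^2 .$$

**Proposition 2.** *This family satisfies A1–A3 with $C=4$, $K=8\kappa$, $\tau=p=1$ and $\alpha=0$.*

1. *For $T>n=\lfloor|\Theta|/2\rfloor$, every learner has $R_T\ge\frac12(3\kappa/4)^{n-1}-2$.*
2. *For $\Theta=\{0,1\}$ and $g\ge100$, DS-PSRL has $R_T\ge e^{\Omega(T)}$ along $T=2^i-1$.*

The standard basis of $\mathbb R^d$ gives an affine family, so the factor $\kappa^{\Omega(d)}$ is unavoidable. Chen and Hazan [2021] proved a related exponential lower bound for linear systems. A maximal $1/2$-separated set has at least $2^d$ points, so for general families the price must be doubly exponential in $d$, as it is in Theorem 2.

## 6 Application to Nonlinear Control

Let states and actions be Euclidean vectors, and consider

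$$x_{t+1}=f_{\theta_*}(x_t,a_t)+w_t,\qquad w_t\sim\mathcal N(0,I)\text{ independently}.$$

Suppose that the following conditions hold for some $S\ge1$ and all $\theta,\theta'\in\Theta$.

- **Dynamics.** $f_\theta$ is $S$-Lipschitz, $\|f_\theta(0)\|\le S$, and $\|f_\theta(z)-f_{\theta'}(z)\|\le S(1+\|z\|)\|\theta-\theta'\|$.
- **Loss.** $\sqrt\ell$ is $S$-Lipschitz and $\|z\|/S-S\le\sqrt{\ell(z)}\le S(1+\|z\|)$. Every positive definite quadratic loss qualifies.
- **Stabilizability.** From every $x$, some sequence of between $1$ and $S$ inputs, each of norm at most $S(1+\|x\|)$, takes the *noiseless* system $f_\theta$ to a point of norm at most $\|x\|/2+S$.

The stabilizing inputs may depend arbitrarily on $\theta$. We assume nothing about the optimal controller or its value function. The next lemma, proved in Appendix H, derives the properties we need.

**Lemma 7.** *There is a planner for which $J(\theta)$ is the least value of $\limsup_n\frac1n\mathbb E\sum_{t\le n}\ell(x_t,a_t)$ over all policies in model $\theta$. It satisfies A1–A3 with $F=f/2$, $C=4$, $p=1$, $\alpha=0$ and $s(x)=\eta\|x\|^2$, for some $\eta>0$.*

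Here $H$ and $\bar\ell$ are $O(\log T)$, so the results of Section 3 give the following.

**Theorem 4.** *For every prior, G-PSRL satisfies $\mathbb E\max_{t\le T}\|x_t\|^2=O(\log T)$. Its Bayes regret against the optimal controller is*

- *$O(\sqrt T\log^2T)$ if $f_\theta(z)=f^0(z)+\Phi(z)\theta$ with $\|\Phi(z)\|\le S(1+\|z\|)$;*
- *$\sqrt T\,\mathrm{polylog}(T)$ if the family is analytic;*
- *$T^{(d+1)/(d+2)}\,\mathrm{polylog}(T)$ in all cases.*

*The optimistic variant satisfies the same bounds in expectation for every fixed $\theta_*$.*

**Linear systems.** After rescaling the parameter, any compact set of stabilizable pairs $(A,B)$ meets the conditions. Indeed, each pair has a gain $G$ and an integer $i$ with $\|(A+BG)^i\|<1/2$. This inequality persists in a neighborhood, and finitely many neighborhoods cover the set. So with our switching rule, posterior sampling does not need the stability assumption of Gagrani et al. [2021].

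**Neural dynamics.** Let $f_\theta$ be a linear map plus a tanh network of fixed architecture with bounded unknown weights. A sufficiently small complex perturbation of the weights, of order $1/(1+\|z\|)$, keeps every preactivation in the strip $|\mathrm{Im}|\le1$. On this strip tanh is holomorphic, bounded and Lipschitz. Every uniformly stabilizable family of this form is therefore analytic and has $\widetilde O(\sqrt T)$ regret.

## 7 Summary and Conclusions

A ceiling on the size of the state lets posterior sampling stabilize and control an unknown system from a single trajectory. Each model has to be stable only under its own policy. For Lipschitz systems with Gaussian noise, this follows from noiseless stabilizability.

The results have limits. Assumption A1 is stronger than the total variation condition of Theocharous et al. G-PSRL needs the horizon and the constants of the model class, and it calls the planner at least once per episode of length $L$, where DS-PSRL calls it $O(\log T)$ times in total. We also do not address the computational cost of sampling and planning.

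# Appendices

## A Proof of Lemma 2

Let $\delta_j=(2^j\bar T)^{-q}$, and let $\mathcal N_j$ be a maximal $\delta_j^2$-separated subset of $\Theta$. Then $|\mathcal N_j|\le(3/\delta_j^2)^d$. By A1 the models are mutually absolutely continuous on $\mathcal Z$, so likelihoods are well defined. Let $\hat\theta_t$ maximize the likelihood of the first $t-1$ transitions over $\mathcal N_{j(t)}$. With $z_u=(x_u,a_u)$ and $\rho_{<t}^2=\sum_{u<t}\rho_{z_u}^2$, define

$$\mathcal C_t=\{\theta\in\Theta:\rho_{<t}^2(\theta,\hat\theta_t)<16d\log(1/\delta_{j(t)})\}.$$

This set is nonempty and open in $\Theta$. The choice in Theorem 3 can therefore be made measurably, from a fixed countable dense subset of the graph of $J$.

Fix $j$ and $\theta\in\Theta$, write $\delta=\delta_j$, and take $\theta^\circ\in\mathcal N_j$ within $\delta^2$ of $\theta$. First let the data come from $\theta^\circ$. For each $\theta'\in\mathcal N_j$, A1 shows that

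$$e^{\rho_{<t}^2(\theta',\theta^\circ)/2}\prod_{u<t}\Big(\frac{dP_{\theta'}}{dP_{\theta^\circ}}(x_{u+1}\mid z_u)\Big)^{1/2}$$

is a nonnegative supermartingale starting at one. When $j(t)=j$ and $\theta'=\hat\theta_t$, the product is at least one. By Ville's inequality and a union bound, with probability at least $1-\delta$,

$$\rho_{<t}^2(\hat\theta_t,\theta^\circ)\le2\log(|\mathcal N_j|/\delta)\quad\text{for all }t\le T\text{ with }j(t)=j.$$

This event depends only on the history stopped at time $T$ or when the level first exceeds $j$. The laws of this stopped history under $\theta$ and $\theta^\circ$ have KL divergence at most $CTK2^j\delta^4\le\delta^2$. By Pinsker's inequality, the event has probability at least $1-2\delta$ under $\theta$.

When $j(t)=j$ we also have $\rho_{<t}^2(\theta,\theta^\circ)\le1$. So on this event,

$$\rho_{<t}^2(\theta,\hat\theta_t)\le2+4\log(|\mathcal N_j|/\delta)<16d\log(1/\delta),$$

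which means that $\theta\in\mathcal C_t$.

Let $B_j$ be the event that some episode with $j(t_k)=j$ has $\theta_*\notin\mathcal C_{t_k}$ or $\tilde\theta_k\notin\mathcal C_{t_k}$. For the optimistic variant, $\mathbb P(B_j)\le2\delta$. For posterior sampling, Lemma 1 applied at each time gives $\mathbb P(B_j)\le2\delta+2T\delta\le4T\delta$. Outside $B_j$, the triangle inequality gives the stated bound. ∎

## B Proof of Lemma 3

Drop the index $k$, and let $\xi=d\mathbb P/d\mathbb Q$. Since $D_2\le C\rho_z^2$, the variable $\xi^2e^{-\Lambda}$ is the terminal value of a $\mathbb Q$-supermartingale starting at one. Hence $\mathbb E_{\mathbb Q}[\xi^2;\Lambda\le y]\le e^y$, and Cauchy–Schwarz gives the first claim.

For the second claim, let $\mathsf H(P,Q)=\|\sqrt{dP}-\sqrt{dQ}\|_2$, so that $\mathsf H^2\le\mathrm{KL}$. Define an intermediate law $\mathbb Q'$. It uses $P_{\tilde\theta}$ for a transition if the running sum of $C\rho_z^2(\tilde\theta,\theta_*)$, including that transition, is at most one. Otherwise it uses $P_{\theta_*}$.

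The chain rule gives $\mathsf H^2(\mathbb P,\mathbb Q')\le\mathrm{KL}(\mathbb P\|\mathbb Q')\le\Delta$. It follows that

$$\sqrt{\mathbb Q'(\Lambda>1)}\le\sqrt{\mathbb P(\Lambda>1)}+\mathsf H(\mathbb P,\mathbb Q')\le2\sqrt\Delta .$$

The measures $\mathbb Q'$ and $\mathbb Q$ coincide on $\{\Lambda\le1\}$, so $\mathsf H^2(\mathbb Q',\mathbb Q)\le2\mathbb Q'(\Lambda>1)\le8\Delta$. Thus $\mathsf H(\mathbb P,\mathbb Q)\le4\sqrt\Delta$. To finish, integrate $Z$ against

$$d\mathbb P-d\mathbb Q=2\sqrt{d\mathbb Q}\,\big(\sqrt{d\mathbb P}-\sqrt{d\mathbb Q}\big)+\big(\sqrt{d\mathbb P}-\sqrt{d\mathbb Q}\big)^2$$

and apply Cauchy–Schwarz to the first term. ∎

## C Proof of Lemma 4

Start the clock at zero at the beginning of the episode, and work under the sampled model. A failure requires a state above $2\kappa\bar s_k$ within $T$ steps, or a state above $\bar s_k/2$ at the deadline. The deadline is at least $\tau(1+s_k)^\alpha$ for both kinds of episode. By A2 and Markov's inequality, the failure probability is at most

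$$TKe^{-\kappa\bar s_k}+Ke^{-\bar s_k/4}\le2KTe^{-\bar s_k/4}\le e^{-\bar s_k/8}.$$

The last step uses $2KT\le e^{\lambda/8}$.

Now take a regular episode. Write $\sigma\le L$ for its length, and $h=h_{\tilde\theta_k}$. For $y>2\kappa\lambda$ we have $(1+y)^p\le ce^{y/4}\le ce^{y-3\kappa\lambda/2}$. So A2 and A3 give

$$\mathbb E|h(x_\sigma)|\le H+\sum_{t\le T}\mathbb E\big[|h(x_t)|;\,s(x_t)>2\kappa\lambda\big]\le H+cTK^2e^{-\kappa\lambda/2}\le cH .$$

Let $g_t=(\ell(x_t,a_t)-J(\tilde\theta_k))\mathbf 1\{t<\sigma\}$, so that $|g_t|\le\bar\ell$. By (1) and optional stopping, on $\{t<\sigma\}$ the variables $\sum_{u\ge t}g_u$ and $h(x_t)-h(x_\sigma)$ have the same conditional mean given the path up to time $t$. Taking $t=0$ gives $\mathbb EZ_k\le cH$. Moreover,

$$\mathbb EZ_k^2\le2\sum_t\mathbb E\Big[g_t\sum_{u\ge t}g_u\Big]=2\sum_t\mathbb E\big[g_t\,(h(x_t)-h(x_\sigma))\big]\le cL\bar\ell H.\qquad∎$$

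## D Proof of Lemma 5

Suppose that episodes $k_1<\dots<k_m$ satisfy the conditions, and write $\theta_i=\tilde\theta_{k_i}$. A recovery episode that starts at size $s$ lasts at most $2\tau(2s)^\alpha$ steps, and its states satisfy $1+s(x)\le3\kappa s$. Define the pseudometrics

$$\hat\rho_i=\rho_{k_i}\big/\sqrt{6K\kappa\tau s_{k_i}} .$$

By A1 and the three conditions,

$$\hat\rho_i(\theta,\theta')\le\|\theta-\theta'\|,\qquad\hat\rho_i(\theta_i,\theta_*)\ge\varepsilon,\qquad\sum_{l<i}\hat\rho_l^2(\theta_i,\theta_*)\le\zeta .$$

*General families.* For $l<i$ we get $\|\theta_l-\theta_i\|\ge\hat\rho_l(\theta_l,\theta_i)\ge\varepsilon-\sqrt\zeta\ge\varepsilon/2$. The unit ball holds at most $(1+4/\varepsilon)^d<m$ points with this separation, a contradiction.

*Affine families.* For matrices $0\prec A\preceq B$, all eigenvalues of $A^{-1/2}BA^{-1/2}$ are at least one. The largest is therefore at most their product, which gives

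$$w^\top Bw\le\frac{\det B}{\det A}\,w^\top Aw\quad\text{for all }w.\tag{4}$$

Here $\hat\rho_i^2$ is the quadratic form of a matrix $0\preceq M_i\preceq I$. Let $A_i=\zeta I+\sum_{l\le i}M_l$ and $w=\theta_i-\theta_*$. Then $w^\top A_{i-1}w\le5\zeta$ and $w^\top A_iw\ge\varepsilon^2$. Applying (4) for $i=1,\dots,2d$,

$$\Big(\frac{\varepsilon^2}{5\zeta}\Big)^{2d}\le\frac{\det A_{2d}}{\det A_0}\le\Big(\frac{3d}\zeta\Big)^d .$$

This forces $\zeta\ge\varepsilon^4/(75d)$, contrary to the definition of $\zeta$. ∎

## E Proof of Lemma 6

By Theorem 1 and Lemma 2, with probability at least $1-2\bar T^{-3}$ all sizes up to time $T$ are at most $r$ and no $B_j$ occurs. On this event every level satisfies $2^j\le4r\le\bar T$. Hence $\sum_{l<k}\rho_l^2(\tilde\theta_k,\theta_*)\le16qd\lambda$ for all $k$, and (3) gives

$$\sum_k\min\{1,\Lambda_k\}\le C(1+16qd\lambda)\,d_E\le c\mathcal D .$$

Off this event the sum is at most $T$. Taking expectations gives the first claim.

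Apply Lemma 3 to the indicator of failure. With Lemma 4, this gives $\mathbb P_k(\text{episode }k\text{ fails})\le5e^{-\lambda/8}+20\Delta_k$. Summing over at most $T$ episodes gives the second claim. ∎

## F Proof of Corollary 1

Since $H$, $\bar\ell$ and $r$ are polylogarithmic in $T$, it suffices to bound $d_E$.

Suppose that, on the pairs allowed in (3), $F_\theta(z)$ is within $T^{-1/2}$ of $F^0(z)+\Phi(z)\psi(\theta)$, where $\psi(\theta)\in\mathbb R^n$, $\|\psi\|\le1$ and $\|\Phi\|^2\le B$. Let $G_k=I+\sum_{l<k}\sum_{z\in\mathcal B_l}\Phi(z)^\top\Phi(z)$ and $w=\psi(\theta_k)-\psi(\theta)$. Then

$$w^\top G_kw\le12\Big(1+\sum_{l<k}\rho^2_{\mathcal B_l}(\theta_k,\theta)\Big),\qquad\rho^2_{\mathcal B_k}(\theta_k,\theta)\le2w^\top(G_{k+1}-G_k)w+\frac{8|\mathcal B_k|}T .$$

By (4) and $\min\{1,y\}\le2\log(1+y)$, the $k$th term of (3) is at most $48\log(\det G_{k+1}/\det G_k)+8|\mathcal B_k|/T$. So we may take

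$$d_E=48n\log(1+TB)+8.\tag{5}$$

*Affine families.* Take $n=d$ and $B=K(1+T)$. This gives $d_E\le cd\lambda$, and part 1 follows from Theorem 2 with $m=2d$.

*Analytic families.* Let $b=K(1+r)^p$. Partition $\Theta$ into at most $(5b)^d$ cells, each within distance $1/(2b)$ of a center in $\Theta$. By Cauchy's estimate on complex lines, the Taylor polynomial of degree $i=\lceil\log_2(b\sqrt T)\rceil$ at the center has error at most $b2^{-i}\le T^{-1/2}$ on the cell. Its coefficients have norm at most $b(b\sqrt d)^i$.

Give each cell its own coordinates, one for each monomial, so that $n\le(5b)^d(i+1)^d$. Let $\psi(\theta)$ list the monomials in $\theta$ minus the center of its cell, divided by $\sqrt n$, with zeros in the other coordinates. Both $n$ and $\log B$ are polylogarithmic in $T$, and hence so is (5).

*All families.* Let $b=\sqrt{K(1+r)}$ and $\eta=T^{-1/(d+2)}$. Partition $\Theta$ into at most $(5b/\eta)^d$ cells of diameter at most $\eta/b$. Put $y_k=\rho^2_{\mathcal B_k}(\theta_k,\theta)$. Blocks with $y_k\le4\eta^2|\mathcal B_k|$ contribute at most $4\eta^2T$ to (3).

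Let $l$ be any other block, and suppose that $\theta_k$ lies in the cell of $\theta_l$. Then

$$\rho_{\mathcal B_l}(\theta_k,\theta)\ge\sqrt{y_l}-\eta\sqrt{|\mathcal B_l|}\ge\sqrt{y_l}/2 .$$

Restricting both sums to the remaining blocks of one cell, their contribution is at most

$$\sum_k\min\Big\{1,\frac{4y_k}{4+\sum_{l<k}y_l}\Big\}\le8\log(1+Tb^2).$$

So we may take $d_E=T^{d/(d+2)}\,\mathrm{polylog}(T)$, which gives part 3. ∎

## G Proofs of Propositions 1 and 2

**Proposition 1.** Take $T$ large enough that $d\delta\le\nu$, and put $\nu_*=2\nu+d\delta$. With $h(x)=(x^2+x)/(2\nu_*)$ and $J=1/(8\nu_*)$, direct calculation gives

$$x+\mathbb E[h(x')\mid x,a]-h(x)=J+\frac{2\delta x}{\nu_*}\sum_i\mathbf 1\{a_i\ne\operatorname{sign}\theta_i\}.\tag{6}$$

Thus the action $\operatorname{sign}\theta$ is optimal and satisfies (1).

Let $s(x)=\nu x$, and let $F$ be half the departure probability. Then $\rho_z^2\le\mathsf H^2\le D_{1/2}$ and $D_2\le\chi^2\le40\rho_z^2$. Under the optimal action, $\mathbb Ee^{s(x')}\le(1-\nu^2)e^{s(x)}+1$, so $\mathbb Ee^{s(x_t)}\le e^{s(x_0)-\nu^2t}+\nu^{-2}$. The assumptions follow with $\alpha=1$, $\kappa=p=2$, $\tau=\nu^{-2}$ and $K=d+\nu^{-3}$. We may take $H=O(\lambda^2\nu^{-3})$ and $\bar\ell=O(\lambda/\nu)$.

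For any learner, summing (6) gives

$$R_T=\frac{2\delta}{\nu_*}\sum_{t,i}\mathbb E\big[x_t\mathbf 1\{a_{t,i}\ne\operatorname{sign}\theta_i\}\big]-\mathbb Eh(x_{T+1}).$$

Flipping the sign of $\theta_i$ changes the law of the history by at most $40T\delta^2$ in KL divergence, and hence by at most $1/4$ in total variation. So $\mathbb P(a_{t,i}\ne\operatorname{sign}\theta_i)\ge3/8$.

By monotone coupling, $x_t$ lies between the two queues started empty with constant departure probabilities $1/8+3\nu$ and $1/8+\nu$. Their laws increase stochastically to geometric limits. The slower queue gives $\mathbb Eh(x_{T+1})=O(\nu^{-3})$. For $y=\lfloor1/(400\nu)\rfloor$, the limit law of the faster queue puts mass at most $24\nu y\le0.06$ below $y$. Hence $\mathbb P(x_t<y)\le1/8$ for all $t\ge t_0(\nu)$.

Each summand with $t\ge t_0$ is therefore at least $y/4$, and the bound follows. ∎

**Proposition 2.** Take $\pi_\theta\equiv\theta$, $J=1$, $h=x^2$, $s(x)=x^2/8$ and $F=\frac12gx\mathbf 1\{a\ne\theta\}$. For unit Gaussians, $D_2=4D_{1/2}$ is the squared distance between the means. This gives A1. Assumptions A2 and A3 follow from $\mathbb Ee^{(y+w)^2/8}=\sqrt{4/3}\,e^{y^2/6}$.

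For part 1, fix the noise and the learner's random choices, and run the learner on the system $x_{t+1}=gx_t+w_t$. Its first $n$ actions miss at least half of $\Theta$. For each missed $\theta$, the real trajectory equals this one through time $n+1$. Hence $\mathbb Ex_{n+1}^2\ge\frac12g^{2(n-1)}$. Since $\mathbb Ex_t^2\ge J$ for every $t\ge2$, the claim follows.

For part 2, let $n\ge2$ be a power of two and $T=2n-1$. DS-PSRL keeps the sample drawn at time $n$ through time $T$. If $|x_t|\le1/g$, then under both models the density of $x_{t+1}$ on $[-1/g,1/g]$ lies between $\phi(2)>1/20$ and $\phi(0)$, where $\phi$ is the standard normal density.

The state therefore stays in this interval through time $n$ with probability at least $(10g)^{-n}$. On that event each model has posterior mass at least $e^{-2n}/2$. A wrong sample gives $x_T^2$ a conditional mean of at least $g^{2(n-2)}$. Therefore

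$$R_T\ge\tfrac12g^{-4}\big(g/(10e^2)\big)^n-T .$$

This grows exponentially because $g>10e^2$. ∎

## H Proof of Lemma 7

Here $c$ depends only on $S$ and the dimensions. We fix $\theta$ and suppress it. Steps 1 and 2 follow the standard vanishing discount method. Step 3 shows that the optimal controller is robust to the noise.

**Step 1: discounted values.** Let $V_\gamma$ be the optimal discounted loss, with $\gamma\in[1/2,1)$. The loss is nonnegative, continuous and coercive, and the kernel is continuous in total variation. Under these conditions, if $V_\gamma$ is finite then it solves the Bellman equation, is the limit of value iteration, and is attained by a stationary policy [Hernández-Lerma and Lasserre, 1996, §4.2].

A *maneuver* applies the stabilizing inputs for the current state $x$ to the noisy system. The admissible input sequences form a compact set with closed graph in $x$, so they can be chosen measurably. Since $f$ is Lipschitz, a maneuver has expected loss at most $c(1+\|x\|^2)$, and it ends at a state $x'$ with

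$$\mathbb E\|x'\|^2\le\|x\|^2/2+c .$$

Repeating maneuvers gives $V_\gamma(x)\le c\|x\|^2+c/(1-\gamma)$. It also reaches a fixed ball at expected total loss at most $c(1+\|x\|^2)$.

Put $h_\gamma=V_\gamma-\inf V_\gamma\ge0$ and $J_\gamma=(1-\gamma)\inf V_\gamma\le c$. Then

$$J_\gamma+h_\gamma(x)=\min_a\big\{\ell(x,a)+\gamma\,\mathbb Eh_\gamma(f(x,a)+w)\big\}.\tag{7}$$

Choose $x^*$ with $h_\gamma(x^*)\le1$, and a minimizing action $a^*$. By (7), $\ell(x^*,a^*)\le c$. Hence $y^*=f(x^*,a^*)$ satisfies $\|y^*\|\le c$, and (7) also gives $\mathbb Eh_\gamma(y^*+w)\le c$. So for a large constant $c'$, the set $G=\{h_\gamma\le c'\}$ has $\mathbb P(y^*+w\in G)\ge1/2$. By Cauchy–Schwarz,

$$\mathbb P(y+w\in G)\ge\tfrac14e^{-\|y-y^*\|^2}\quad\text{for all }y .$$

Now maneuver into the fixed ball, apply the zero input once, and repeat until the state lands in $G$. Each attempt succeeds with conditional probability at least $1/c$, and the expected loss between attempts is at most $c$. The expected loss before reaching $G$ is therefore at most $c(1+\|x\|^2)$. Acting optimally afterwards shows that

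$$0\le h_\gamma(x)\le c(1+\|x\|^2).$$

**Step 2: the optimality equation.** The function $y\mapsto\mathbb Eh_\gamma(y+w)$ has gradient $\mathbb E[w\,h_\gamma(y+w)]$, of norm at most $c(1+\|y\|^2)$. Minimizers in (7) have norm at most $c(1+\|x\|)$. So the $h_\gamma$ are locally Lipschitz, uniformly in $\gamma$ and $\theta$. By Arzelà–Ascoli and dominated convergence, $(J_\gamma,h_\gamma)$ has a limit point $(J,h)$ along $\gamma=1-1/i$, and

$$J+h(x)=\min_a\big\{\ell(x,a)+\mathbb Eh(f(x,a)+w)\big\},\qquad0\le J\le c,\qquad0\le h(x)\le c(1+\|x\|^2).\tag{8}$$

The pairs $(J_\gamma,h_\gamma)$ are measurable in $\theta$ and lie in one compact metric space. The Kuratowski–Ryll-Nardzewski selection theorem therefore gives a measurable choice of limit point and of minimizer $\pi$.

Since $h\ge0$, the policy $\pi$ has average loss at most $J$. Conversely, $J$ is a subsequential limit of $(1-\gamma)V_\gamma(x)$. By the Abelian inequality, it is at most the upper average loss of every policy. So $\pi$ is optimal.

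By (8), $\ell(x,\pi(x))\le J+h(x)$. Together with the bounds on $\ell$ and $h$, this gives a constant $\omega\in(0,1)$ such that

$$\|x\|^2+\|\pi(x)\|^2\le c(1+h(x)),\qquad\mathbb Eh\big(f(x,\pi(x))+w\big)\le(1-\omega)h(x)+c.\tag{9}$$

**Step 3: a pathwise contraction.** We claim that for all $x$ and $y$,

$$h(y)\le(1+\omega)h(x)+c(1+\|x-y\|^2).\tag{10}$$

Run $\pi$ for $n$ steps from $x_0=x$. Feed the same actions $a_t$ and the same noise to a copy started at $y_0=y$. Then $\|x_t-y_t\|\le S^t\|x-y\|$. By (8),

$$h(y)\le\mathbb E\sum_{t<n}\ell(y_t,a_t)+\mathbb Eh(y_n),\qquad\mathbb E\sum_{t<n}\ell(x_t,a_t)\le h(x)+nJ .$$

Since $\sqrt\ell$ is Lipschitz, $\ell(y_t,a_t)\le(1+\omega/2)\ell(x_t,a_t)+c\|x_t-y_t\|^2$. By (8) and (9),

$$\mathbb Eh(y_n)\le c\,\mathbb E\big[1+h(x_n)+\|x_n-y_n\|^2\big]\le c(1-\omega)^nh(x)+c+cS^{2n}\|x-y\|^2 .$$

Choosing a constant $n$ with $c(1-\omega)^n\le\omega/2$ proves (10).

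Let $\bar x=f(x_t,\pi(x_t))$. Apply (10) with $y=\bar x+w_t$ and $x=\bar x+w'$, and average over an independent standard Gaussian $w'$. With (9) and $\varrho=1-\omega^2$, this gives

$$h(x_{t+1})\le\varrho\,h(x_t)+c(1+\|w_t\|^2)$$

for every realization of the noise. Iterating,

$$\|x_t\|^2\le c\varrho^t\|x_0\|^2+c+c\sum_{u<t}\varrho^{t-1-u}\|w_u\|^2 .$$

**Step 4: the assumptions.** Let $s(x)=\eta\|x\|^2$ for a small constant $\eta$. The last display and the Gaussian moment generating function give $\mathbb Ee^{s(x_t)}\le c\exp(c\varrho^ts(x_0))$. This is A2 with $\alpha=0$, for any $\tau\ge1$ with $c\varrho^\tau\le1/4$.

By (8) and (9), $\|z\|\le c(1+\|x\|)$ on $\mathcal Z$. In every model the next state therefore has squared norm at most $c(1+\|x\|^2)+2\|w\|^2$. This gives A3 with $p=1$, after enlarging $\kappa$ and $K$ and ensuring $K\ge s(x_1)$.

Finally, $D_2=4D_{1/2}=\|f_\theta(z)-f_{\theta'}(z)\|^2\le c(1+s(x))\|\theta-\theta'\|^2$ on $\mathcal Z$. This is A1 with $F=f/2$, $C=4$ and $\alpha=0$. ∎
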